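# The Price of Not Knowing the Error Level in Active Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially adaptive *active sequential hypothesis testing* (ASHT), a learner fixes a sequence of noisy actions and then decides only when to stop. It must identify one of $n$ hypotheses with error at most $\delta$. The approximation algorithm of Gan, Jia and Li uses $\delta$ to build its sequence. We ask what is lost if the sequence must be fixed *before $\delta$ is known*.

On every instance, the best such sequence is asymptotically no better than sampling actions at constant rates. The worst-case asymptotic loss has a closed form for every prior. With Gaussian outcomes and the uniform prior, it is exactly $\sum_{j\le n}1/j-1/2$. If the error level is only known to lie in $[\delta^\rho,\delta]$, the loss is exactly $1+\ln\rho$, a special case of a Kraft-type inequality. We also give non-asymptotic bounds and a polynomial-time construction of one sequence that improves the Gan–Jia–Li guarantee for all $\delta\le1/4$ at once.

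## 1 Introduction

Consider a laboratory that fixes the order in which its assays are run. Each user reads the outcomes in that order and stops once one hypothesis is sufficiently well supported. A screening study may tolerate an error of $10^{-2}$, while a confirmatory test may demand $10^{-6}$. The stopping rule is easy to change, but the order is not.

Gan, Jia and Li [1] call a fixed sequence with adaptive stopping a *partially adaptive* algorithm. Their Rank and Boost (RnB) algorithm orders the actions so that likely or easy hypotheses are settled first. To do so, it must know how much evidence settles a hypothesis, so both its ranking and its boosting depend on $\delta$. This leads to our question: *how well can one sequence serve every error level?*

We answer this question and determine the sharp constants. To first order, the whole advantage of ordering the actions comes from knowing $\delta$. A sequence that beats stationary sampling at some error levels must pay for it at others.

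| | Sequence uses $\delta$ | Compared with | Ratio |
|---|---|---|---|
| [2] | No | Stationary policies | $1+o(1)$ as $\delta\to0$ |
| [1] | Yes | All sequences | $O(s^{-1}(1+\log_{1/\delta}n)\log(s^{-1}n\log\delta^{-1}))$ |
| This work, polynomial time | No | All sequences | $O(\min\{\kappa(\pi),\log(n/s)\})$ |
| This work, best possible | No | All sequences | $(1+o(1))\kappa(\pi)$ as $n\to\infty$ |

*Table 1: Here $s$ is the separation parameter. The quantity $\kappa(\pi)$ depends only on the prior and is $\ln n+O(1)$ for the uniform prior.*

Our proofs pass to a continuous version of the cover times used in [1]. The main tools are an averaging inequality over error levels, a *graded boosting* operation, and a dual certificate showing that graded boosting is optimal.

**Related Work.** Three lines of research bear on our results.

(a) **Asymptotic testing.** Chernoff's fully adaptive sampling rule [3] does not involve $\delta$ and is first-order optimal under a positivity condition, so the loss we study does not arise there. The closest work is by Naghshvar and Javidi [2, Theorem 2], who obtain the constant $S$ defined below for sequential non-adaptive policies. Their lower-bound argument treats policies that sample from a fixed distribution. We show that the bound extends to all sequences that do not depend on $\delta$, and we find exactly how far it can fail for sequences that do.

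(b) **Cover-time approximation.** RnB builds on submodular ranking [4, 5], and [6] treats ranking with noisy outcomes. In these problems the coverage target is given. We borrow doubling from minimum latency [7] and pessimistic estimators from [8]. Graded boosting is a linear transformation of a fractional schedule, in the spirit of [9].

(c) **Harmonic losses and unknown scales.** On instances where each action tests one hypothesis, our harmonic bound is essentially the calculation behind Arıkan's guessing inequality [10]. Harmonic allocations also occur in best-arm identification [11]. Kraft-type conditions and time-sharing across unknown scales are familiar from unbounded search [12] and universal restarts [13].

## 2 Model

Let $H=\{1,\dots,n\}$ with $n\ge2$, and order the prior so that $0<\pi_1\le\dots\le\pi_n$. Write $\Pi_j=\pi_1+\dots+\pi_j$. Under hypothesis $h$, an action $a$ from a finite set $A$ returns an independent sample from $P_{h,a}$. For each $a$, these laws are mutually absolutely continuous. Let $d(h,g;a)=\mathrm{KL}(P_{h,a},P_{g,a})$.

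**Assumption 1.** There is a constant $K\ge1$ such that, for all $h,g,a$, the divergence $d=d(h,g;a)$ is at most $K$ and the log-likelihood ratio $Z=\ln(dP_{h,a}/dP_{g,a})$ satisfies $\mathbb E_h e^{u(Z-d)}\le e^{Ku^2d}$ for all real $u$.

**Assumption 2 (Validity).** For all $h\ne g$, some action has $d(h,g;a)>0$.

Both families in [1] satisfy Assumption 1. A *Gaussian instance* has $P_{h,a}=N(\mu(h,a),1)$ with means in $[0,1]$. There $Z\sim N(d,2d)$, so $K=1$ works. For Bernoulli means bounded away from $0$ and $1$, use Hoeffding's lemma and Pinsker's inequality. Constants in $O(\cdot)$ may depend on $K$. For $s\in(0,1]$, an instance is *$s$-separated* if every nonzero divergence is at least $s$.

**Definition 1.** A *rule* for an action sequence $\sigma$ consists of a stopping time $T\ge1$ and an output. It is *$\delta$-PAC* if it errs with probability at most $\delta$ under each hypothesis. Its cost is $\sum_h\pi_h\mathbb E_hT$. Let $C_\delta(\sigma)$ be the infimum cost of a $\delta$-PAC rule for $\sigma$, and set
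$$\mathrm{OPT}_\delta=\inf_\sigma C_\delta(\sigma),\qquad \mathrm{Price}=\inf_\sigma\ \sup_{0<\delta\le1/4}\frac{C_\delta(\sigma)}{\mathrm{OPT}_\delta}.$$

Thus the rule may always depend on $\delta$. The sequence and its rules may share a random seed, over which errors and costs are averaged. All results also hold if seeds are forbidden throughout. We write $L=\ln(1/\delta)$.

For $y\in\mathbb R_+^A$, define
$$|y|=\sum_a y_a,\qquad D_{hg}(y)=\sum_a y_a\,d(h,g;a),\qquad R_h(y)=\min_{g\ne h}D_{hg}(y).$$
Each $R_h$ is monotone, concave and positively homogeneous, and $R_h(y)\le K|y|$.

**Definition 2.** A *schedule* is a coordinatewise nondecreasing map $x:[0,\infty)\to\mathbb R_+^A$ with $x(0)=0$ and $|x(t')-x(t)|\le t'-t$ for $t'\ge t$. Its cover times and total cover time at level $\ell$ are
$$\mathrm{CT}_h(x,\ell)=\inf\{t:R_h(x(t))\ge\ell\},\qquad F_x(\ell)=\sum_h\pi_h\mathrm{CT}_h(x,\ell).$$

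The count vector $N(t)$ of the first $t$ actions of a sequence, linearly interpolated, is a schedule. The *rescaled* schedule $x^{[r]}(t)=r\,x(t/r)$ satisfies $F_{x^{[r]}}(r\ell)=rF_x(\ell)$. Finally, define
$$V=\inf_xF_x(1),\qquad S=\min_{\lambda\ge0,\ |\lambda|=1}\ \sum_h\frac{\pi_h}{R_h(\lambda)}.$$
Here $S$ is the value of the best *stationary* schedule $x(t)=t\lambda$. Hence $1/K\le V\le S<\infty$.

## 3 Our Guarantees

The first theorem applies to each instance separately.

**Theorem 1.** Every instance satisfies
$$\lim_{\delta\to0}\frac{\mathrm{OPT}_\delta}{\ln(1/\delta)}=V,\qquad \min_\sigma\ \limsup_{\delta\to0}\frac{C_\delta(\sigma)}{\ln(1/\delta)}=S.$$
Moreover, for each $\eta>0$ there is $C=C(\eta,K)$ such that
$$S/V\le\mathrm{Price}\le\max\{(1+\eta)S/V,\ C\ln\ln(4n)\}.$$

The second determines how large $S/V$ can be. Let
$$\kappa(\pi)=1+\sum_{j=3}^n\frac{\pi_j}{\Pi_j}.$$

**Theorem 2.**

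1. For every prior $\pi$, the maximum of $S/V$ over Gaussian instances is exactly $\kappa(\pi)$.
2. Every $s$-separated instance has $S/V\le1+\min\{\kappa(\pi),\ln(Kn^2/s)\}$.
3. There are Gaussian instances with uniform prior, all means in $\{0,1\}$, and $S/V=\Omega(\log n)$.

The third measures the value of partial knowledge. Suppose that the error level will be $\delta^\ell$ for some unknown $\ell\in[1,\rho]$, and that our budget at that level is $c(\ell)\mathrm{OPT}_\delta$.

**Theorem 3.** Let $1\le\rho<\infty$ and let $c:[1,\rho]\to(0,\infty)$ be nondecreasing. Then
$$\sup_{\text{instances}}\ \limsup_{\delta\to0}\ \inf_\sigma\ \sup_{1\le\ell\le\rho}\frac{C_{\delta^\ell}(\sigma)}{c(\ell)\,\mathrm{OPT}_\delta}=J(c):=\frac1{c(1)}+\int_1^\rho\frac{d\ell}{c(\ell)}.$$
The supremum is approached by Gaussian instances with uniform prior.

The fourth is algorithmic. Call $f:[1,\infty)\to[1,\infty)$ *regular* if it is nondecreasing, efficiently computable, and satisfies $f(2\ell)\le2f(\ell)$.

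**Theorem 4.** Fix a regular $f$ with $\int_1^\infty\frac{d\ell}{\ell f(\ell)}<\infty$. Every instance has a deterministic sequence $\sigma$, computable in polynomial time, such that for all $\delta\le1/4$,
$$\frac{C_\delta(\sigma)}{\mathrm{OPT}_\delta}=\begin{cases}O(\log_{1/\delta}n)&\text{if }\delta\ge1/n,\\ O\big(\min\{S/V,\ f(\log_n\delta^{-1})\}\big)&\text{if }\delta\le1/n.\end{cases}$$
If $f$ is regular and the integral diverges, then no choice of sequences achieves $O(f(\log_n\delta^{-1}))$ uniformly over all Gaussian instances and all $\delta\le1/n$.

Here polynomial time means that $t$ terms are produced in time polynomial in $t$ and the input size, with exact real arithmetic. We record three consequences.

1. **Dependence on the prior.** Since $\pi_j/\Pi_j\ge1/j$, the uniform prior minimizes $\kappa$, with value $\sum_{j\le n}1/j-1/2\ge\ln n$. Skewed priors bring $\kappa$ arbitrarily close to $n-1$. By Theorems 1 and 2, the worst-case Price for prior $\pi$ is $(1+o(1))\kappa(\pi)$ as $n\to\infty$, uniformly in $\pi$.

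2. **Dependence on what is known about $\delta$.** Theorem 1 gives $\mathrm{OPT}_{\delta^\ell}\sim\ell\,\mathrm{OPT}_\delta$. Taking $c(\ell)=\ell$ shows that serving all of $[\delta^\rho,\delta]$ costs a worst-case factor of exactly $1+\ln\rho$. Taking a step function shows that serving the exponents $1=\ell_1<\dots<\ell_k$ costs $1+\sum_{i\ge2}(1-\ell_{i-1}/\ell_i)$. For the two levels $\delta$ and $\delta^2$, this is $3/2$.

3. **Comparison with RnB.** Theorems 2 and 4 give the ratio $O(\min\{\kappa(\pi),\log(n/s)\})$ for all $\delta\le1/4$. This removes the factors $s^{-1}$ and $1+\log_{1/\delta}n$ from the guarantee of [1], as well as its $\log\log\delta^{-1}$ term.

Finally, the order of the worst-case price does not depend on the outcome model. We prove this in Appendix C.

**Theorem 5.** Even without Assumption 1, $\mathrm{Price}\le C\kappa(\pi)$ for an absolute constant $C$.

## 4 From Schedules to Sequences

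This section reduces testing costs to cover times. Let $\Lambda_t(h,g)$ be the log-likelihood ratio of $h$ against $g$ after $t$ outcomes.

> **Algorithm 1: Round$(x,\varepsilon)$**, for a schedule $x$ and $\varepsilon\in(0,1/2]$
>
> 1. Set $u=\varepsilon/K$.
> 2. For $t=1,2,\dots$, choose the action $\sigma_t$ that minimizes
> $$\Phi_t=\sum_{h\ne g}\exp\big(u[(1-\varepsilon)D_{hg}(x(t))-D_{hg}(N(t))]\big).$$
> 3. Given $\delta$, stop and output $h$ as soon as $\Lambda_t(h,g)\ge L+\ln n$ for all $g\ne h$.

Only Step 3, the classical rule of Armitage [14], uses $\delta$. The next three statements are proved in Appendices A and B.

**Proposition 1.** Algorithm 1 is $\delta$-PAC. With $X$ a standard exponential variable, its cost is at most
$$1+\mathbb E\,F_x\Big((1-\varepsilon)^{-2}\big[L+\tfrac K\varepsilon(4\ln n+X)\big]\Big).$$

**Proposition 2.** For $\eta>0$ and $\rho\ge1$, there is $B=B(\eta,\rho,K)$ with the following property. If $L\ge B\ln n$, then every sequence $\sigma$ and every finite measure $\nu$ on $[1,\rho]$ satisfy
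$$\int C_{\delta^\ell}(\sigma)\,\nu(d\ell)\ge(1-\eta)L\,\inf_x\int F_x\,d\nu.$$

**Lemma 1.** Let $\delta\le1/4$.

1. For any sequence $\sigma$, the schedule $\bar x=\mathbb EN$ satisfies $C_\delta(\sigma)\ge\frac14F_{\bar x}(L/10)\ge VL/40$.
2. $\mathrm{OPT}_{\delta^2}\le121\,\mathrm{OPT}_\delta$, even without Assumption 1.

**Challenge.** Boosting in RnB repeats every action equally often, which amounts to rescaling the schedule. A small boost may move on before a demanding user has enough evidence. A large boost makes an undemanding user wait. We need many boosting intensities at once.

**Graded Boosting.** We run a continuum of copies of one schedule, with the higher copies running more slowly. Let $c:(0,\infty)\to(0,\infty)$ be nondecreasing with $I=\int_0^\infty d\ell/c(\ell)<\infty$. Given a schedule $x$, put
$$z(t)=\int_0^\infty x\Big(\frac t{I\,c(v)}\Big)\,dv.$$
Its speed is at most $\int dv/(Ic(v))=1$, so $z$ is a schedule. Keeping only $v\le\ell$ gives $z(Ic(\ell)t)\ge\ell\,x(t)$. Therefore
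$$F_z(\ell)\le I\,c(\ell)\,F_x(1)\qquad\text{for all }\ell>0.\tag{1}$$

**Proposition 3.** Fix an instance, a function $c$ as in Theorem 3, and $\eta>0$. For all sufficiently small $\delta$, some sequence satisfies $C_{\delta^\ell}(\sigma)\le(1+\eta)J(c)c(\ell)VL$ for all $\ell\in[1,\rho]$.

*Proof.* Extend $c$ by $c(1)$ on $(0,1)$ and by $M\ell^2$ on $(\rho,\infty)$, where $M\ge c(\rho)$. Then $I\le J(c)+1/M$. Build $z$ from a schedule with $F_x(1)\le(1+\varepsilon)V$.

Run Round$(z^{[L']},\varepsilon)$ with $L'=L/(1-\varepsilon)^3$. By Proposition 1, the cost at error $\delta^\ell$ is at most
$$1+L'\,\mathbb E\,F_z\Big((1-\varepsilon)\Big[\ell+\frac{K(4\ln n+X)}{\varepsilon L}\Big]\Big).$$
For large $L$, the argument of $F_z$ is at most $\ell$ whenever $X\le\sqrt L$. By (1), $F_z$ grows at most quadratically, so the event $X>\sqrt L$ contributes $o(1)$, uniformly in $\ell$. The cost is thus at most $2+(1+\varepsilon)Ic(\ell)VL'$. Choose $\varepsilon$ small and $M$ large. ∎

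## 5 Unknown Error Level

The key step is that, averaged over error levels on the right scale, no schedule does appreciably better than the best stationary one. Fix $y\ge0$ with $R_h(y)\ge1$ for all $h$.

**Proposition 4.** Let $\nu$ have density $\ell^{-2}$ on $[1,\rho]$ and an atom of mass $1/\rho$ at $\rho$. Every schedule satisfies
$$\int F_x\,d\nu\ge S\ln\Big(1+\frac\rho{K|y|}\Big).$$

*Proof.* For $r<\rho$ we have $\nu((r,\infty))=1/\max\{r,1\}$. For $t<\rho/K$ we have $R_h(x(t))<\rho$. By Tonelli's theorem and monotonicity of $R_h$,
$$\int\mathrm{CT}_h(x,\ell)\,\nu(d\ell)=\int_0^\infty\nu\big((R_h(x(t)),\infty)\big)\,dt\ge\int_0^{\rho/K}\frac{dt}{R_h(x(t)+y)}.$$
By homogeneity and the definition of $S$,
$$\sum_h\frac{\pi_h}{R_h(x(t)+y)}\ge\frac S{t+|y|}.$$
Integrate this over $[0,\rho/K]$. ∎

**Proof of Theorem 1.** We proceed in three steps.

(A) *Known $\delta$.* Proposition 2, with $\nu$ a unit mass at $1$, gives
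$$\mathrm{OPT}_\delta\ge(1-\eta)VL\quad\text{when }L\ge B\ln n.\tag{2}$$
Proposition 3, with $\rho=1$ and $c=1$, gives the matching asymptotic upper bound.

(B) *Unknown $\delta$.* Round the optimal stationary schedule with a small $\varepsilon$, and call the result $\sigma^\circ$. Proposition 1 and $S\ge1/K$ give, for sufficiently large $B=B(\eta,K)$,
$$C_\delta(\sigma^\circ)\le(1+\eta)SL\quad\text{when }L\ge B\ln n.\tag{3}$$

To attain $S$ exactly in the limit, list the $k$th copy of each action $a$ with $\lambda_a>0$ in order of $k/\lambda_a$. At most $t$ copies have $k/\lambda_a\le t$, so $N_a(t)\ge t\lambda_a-1$. For every fixed $\varepsilon$, the potential $\Phi_t$ of this sequence is bounded in $t$. The proof of Proposition 1 then gives cost at most $(1-\varepsilon)^{-2}SL+O(1)$, with a constant depending on the instance and $\varepsilon$.

Conversely, suppose that $C_\delta(\sigma)\le\alpha L$ for all small $\delta$. The measure in Proposition 4 has $\int\ell\,d\nu=1+\ln\rho$. Propositions 2 and 4 give
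$$\alpha(1+\ln\rho)\ge(1-\eta)S\ln\Big(1+\frac\rho{K|y|}\Big).$$
Letting $\rho\to\infty$ and $\eta\to0$ yields $\alpha\ge S$. With (A), this also gives $\mathrm{Price}\ge S/V$.

(C) *All $\delta$ together.* Put $\delta_k=4^{-2^k}$, and let $k^*$ be the first index with $\delta_{k^*}\le n^{-B}$. For each $k\le k^*$, take a $\delta_k$-PAC algorithm of cost at most $2\mathrm{OPT}_{\delta_k}$. Give every $m$th step to these algorithms in rotation, and all other steps to $\sigma^\circ$.

For $\delta\le n^{-B}$, use only the outcomes of $\sigma^\circ$. By (2) and (3), the ratio is at most $\frac m{m-1}\cdot\frac{1+\eta}{1-\eta}\cdot\frac SV$.

For larger $\delta$, use an algorithm with $\delta^2\le\delta_k\le\delta$. By Lemma 1, the ratio is at most $242\,m(k^*+1)$. For fixed $m$ and $B$, this is $O(\ln\ln(4n))$. Take $m$ large and adjust $\eta$. ∎

**Proof of Theorem 2.**

*Upper bounds.* Take a schedule with $F_x(1)<\infty$. List the hypotheses as $h_1,\dots,h_n$ by their cover times $t_1\le\dots\le t_n$ at level $1$. Put $t_0=0$, $y_j=x(t_j)-x(t_{j-1})$ and $W_j=\sum_{i\ge j}\pi_{h_i}$. Then
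$$R_{h_j}(y_1+\dots+y_j)\ge1,\qquad\sum_jW_j|y_j|\le F_x(1).\tag{4}$$
For any $0<u_1\le\dots\le u_n$, the vector $v=\sum_jy_j/u_j$ has $R_{h_j}(v)\ge1/u_j$. Hence
$$S\le\Big(\sum_j\frac{|y_j|}{u_j}\Big)\Big(\sum_j\pi_{h_j}u_j\Big).\tag{5}$$

Taking $u_j=1/W_j$ gives $S\le F_x(1)\sum_j\pi_{h_j}/W_j$. Read backwards, each term of this sum is a weight divided by the running total. For $0<a\le b$ and $r\ge0$,
$$\frac a{r+a}+\frac b{r+a+b}\ge\frac b{r+b}+\frac a{r+a+b}.$$
So adjacent swaps show that the sum is largest when the weights, read backwards, increase. It is then $\sum_j\pi_j/\Pi_j\le\kappa+1$.

On a Gaussian instance, $D_{hg}=D_{gh}$. Once all other hypotheses are covered, so is the last, and hence $y_n=0$. We may therefore take $u_n=u_{n-1}$, which replaces the sum by $1+\sum_{j\le n-2}\pi_{h_j}/W_j$. Sorting still cannot decrease it: swapping the first two weights changes nothing, and sorting the second and third can only raise the third term. Thus $S\le\kappa V$.

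For the bound involving $s$, note that at most $n-1$ actions suffice to separate all pairs, since each new action can be chosen to split a class of unseparated hypotheses. Giving each of them weight $1/s$ yields a vector $y^*$ with $|y^*|\le n/s$ and all $R_h(y^*)\ge1$. Replace each $y_j$ with $|y_j|>n/s$ by $y^*$. This preserves (4).

Now take $u_j=|y_1|+\dots+|y_j|\in[1/K,n^2/s]$. The first factor in (5) is at most $1+\ln(u_n/u_1)$, and the second is at most $F_x(1)$. This proves part 2.

*The extremal instance $\mathcal I_\pi$.* Let $w_2=\Pi_2$ and $w_j=\pi_j$ for $j\ge3$, so that $\kappa=\sum_{j\ge2}w_j/\Pi_j$. Set $p_j=Pw_j/\Pi_j^2$, with $P$ large enough that every $p_j\ge2$. There is one action for each $j\ge2$. It has mean $\sqrt{2/p_j}$ under hypothesis $j$ and mean $0$ otherwise. Then
$$R_j(y)=y_j/p_j\quad(j\ge2),\qquad R_1(y)=\min_{j\ge2}y_j/p_j.\tag{6}$$
Spending time $p_j$ on action $j$, in the order $n,\dots,2$, gives $V\le\sum_jp_j\Pi_j=P\kappa$. Since $R_1\le R_2$, Cauchy–Schwarz gives
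$$S\ge\min_\lambda\sum_{j\ge2}\frac{w_jp_j}{\lambda_j}=\Big(\sum_{j\ge2}\sqrt{w_jp_j}\Big)^2=P\kappa^2.$$
This completes part 1.

*Binary means.* Take the uniform prior on triples $(j,b,i)$ with $1\le j\le m$, $1\le b\le4^{m-j}$ and $i\in\mathbb Z_{m2^j}$. Then $n=m4^m(1-2^{-m})$, and group $j$ has mass in $[2^{-j},2^{1-j}]$. Use $2m$ actions whose means encode $(j,b)$ in binary. For each $(j,i)$, add an action with mean $1$ on the triples $(j,\cdot,i)$ and mean $0$ elsewhere.

Spend two time units on each coding action, and then on each action of groups $1,2,\dots$ in turn. Group $j$ is covered by time $4m2^j$, so $V\le8m^2$.

For a stationary $\lambda$, let $\lambda^{(j)}=\sum_i\lambda_{j,i}$. We have $R_{(j,b,i)}(\lambda)\le(\lambda_{j,i}+\lambda_{j,i+1})/2$. By convexity, the average of $1/R_h(\lambda)$ over group $j$ is at least $m2^j/\lambda^{(j)}$. Since $\sum_j1/\lambda^{(j)}\ge m^2$, we get $S\ge m^3$. Hence $S/V\ge m/8=\Omega(\log n)$. ∎

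## 6 Partially Known Error Level

The instance $\mathcal I_\pi$ also shows that graded boosting is optimal. Fix $c$ as in Theorem 3 and write $J=J(c)$. Let $\nu_c$ have density $c^{-2}$ on $[1,\rho]$ and an atom of mass $c(1)^{-2}$ at $1$. Then $\int c\,d\nu_c=J$.

**Proposition 5.** On $\mathcal I_\pi$ with the uniform prior, every schedule satisfies
$$\int F_x\,d\nu_c\ge J^2V\Big(1-\frac{2+\ln(c(\rho)/c(1))}{\kappa}\Big).$$

*Proof.* Extend $c$ by $c(1)$ on $(0,1)$, and write $\tau_j(\ell)=\mathrm{CT}_j(x,\ell)$. By (6), for every $t$,
$$\sum_{j\ge2}p_j\int_0^\rho\mathbf 1\{\tau_j(\ell)\le t\}\,d\ell\le|x(t)|\le t.$$
A continuous, nonincreasing, compactly supported $\phi\ge0$ is a mixture of indicators of intervals $[0,t]$. For every such $\phi$, it follows that
$$\sum_{j\ge2}p_j\int_0^\rho\phi(\tau_j(\ell))\,d\ell\le\int_0^\infty\phi.\tag{7}$$

Put $\beta_j(\ell)=\Pi_j/(PJc(\ell))$. These numbers lie in an interval $[\beta_-,\beta_+]$ with $\beta_+/\beta_-=\frac n2\,c(\rho)/c(1)$. Choose
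$$\phi(t)=\max_{\beta_-\le\beta\le\beta_+}(2\beta-\beta^2t)_+.$$
This function equals $1/t$ on $[1/\beta_+,1/\beta_-]$. Its integrals to the left and right of that interval are $3/2$ and $1/2$. Since $\ln(n/2)\le\kappa$, the right side of (7) is at most $2+\kappa+\ln(c(\rho)/c(1))$.

On the left side, use $\phi(\tau_j)\ge2\beta_j-\beta_j^2\tau_j$. Since $\tau_1\ge\tau_2$, we have $\sum_{j\ge2}w_j\tau_j\le F_x$. The left side is therefore at least
$$2\kappa-\frac1{PJ^2}\int_0^\rho\frac{F_x(\ell)}{c(\ell)^2}\,d\ell\ \ge\ 2\kappa-\frac1{PJ^2}\int F_x\,d\nu_c.$$
Rearrange and use $P\ge V/\kappa$. If the bracket in the statement is negative, the claim is trivial. ∎

**Proof of Theorem 3.** Proposition 3 and $\mathrm{OPT}_\delta\sim VL$ give the upper bound.

For the lower bound, take $\mathcal I_\pi$ with the uniform prior. Suppose that for arbitrarily small $\delta$, some sequence satisfies $C_{\delta^\ell}(\sigma)\le\alpha c(\ell)\mathrm{OPT}_\delta$ on $[1,\rho]$. Integrate against $\nu_c$, apply Propositions 2 and 5, and let $\delta\to0$. This gives
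$$\alpha\ge J\Big(1-\frac{2+\ln(c(\rho)/c(1))}\kappa\Big),$$
and the right side tends to $J$ as $n\to\infty$. ∎

## 7 Polynomial-Time Algorithm

Graded boosting needs a good starting schedule, which doubling provides.

**Lemma 2.** A schedule $x^0$ with $F_{x^0}(1)\le18V$ can be computed in polynomial time.

*Proof.* For $t_j=2^j/K$, $j=0,1,\dots$, let $y_j$ maximize $\sum_h\pi_h\min\{1,R_h(y)\}$ subject to $y\ge0$ and $|y|\le t_j$. This is a linear program. Stop when its value is $1$, which happens once $t_j\ge n/s$. The schedule adds $2y_0,2y_1,\dots$ in turn, spending time $2t_j$ on $2y_j$.

For any schedule $x$, let $W(t)$ be the prior mass that $x$ has not covered at level $1$ by time $t$. The $j$th program has value at least $1-W(t_j)$. So the hypotheses with $R_h(2y_j)<1$ have mass at most $2W(t_j)$. Therefore
$$F_{x^0}(1)\le\frac2K+8\sum_jt_jW(t_j)\le2V+16\int_0^\infty W=2V+16F_x(1).$$
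Take the infimum over $x$. ∎

> **Algorithm 2: One sequence for all error levels**
>
> 1. Compute $x^0$ by Lemma 2.
> 2. By convex programming, find a distribution $\lambda$ with $\sum_h\pi_h/R_h(\lambda)\le2S$.
> 3. Put $\ell_k=2^k\ln n$ and $q_k=\gamma/f(2^k)$, where the constant $\gamma>0$ ensures $\sum_{k\ge0}q_k\le1$.
> 4. Run Round$(x,1/2)$ on
> $$x(t)=\tfrac12t\lambda+\tfrac12\sum_{k\ge0}\ell_k\,x^0\big(q_k(t-\ell_k)_+/\ell_k\big).$$

**Proof of Theorem 4.** The integral condition is equivalent to $\sum_k1/f(2^k)<\infty$, so $\gamma$ exists and $x$ is a schedule. Only $O(\log(2+t))$ terms are nonzero at time $t$, so the running time is polynomial.

The stationary term gives $F_x(m)\le4Sm$. For $m\ge\ln n$, choose $k$ with $2m\le\ell_k<4m$. The $k$th term gives
$$F_x(m)\le\ell_k+18V\ell_k/q_k=O\big(Vm\,f(m/\ln n)\big).$$
Put $M=\max\{L,\ln n\}$. The argument of $F_x$ in Proposition 1 is $O((1+X)M)$. Regularity gives $f(r\ell)\le2rf(\ell)$ for $r\ge1$. The cost is therefore
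$$O\big(M\min\{S,\ Vf(M/\ln n)\}\big).$$
Dividing by $\mathrm{OPT}_\delta\ge VL/40$ proves the upper bound.

For the converse, first note that $\mathrm{OPT}_\delta=O(VL)$ when $\delta\le1/n$. To see this, apply (1) to $x^0$ with $c(\ell)=\max\{1,\ell^2\}$, and apply Proposition 1 to $z^{[L]}$ with $\varepsilon=1/2$.

Now suppose that the ratio $O(f(\log_n\delta^{-1}))$ is achievable. On $\mathcal I_\pi$ with the uniform prior and $n\ge4$, Lemma 1 gives
$$F_{\bar x}(\ell\ln n/10)=O(\ell f(\ell)V\ln n)\qquad(\ell\ge1).$$
After rescaling, some schedule has $F_x(\ell)\le\alpha\,\ell f(\ell)V$ for all $\ell\ge1$, with $\alpha$ independent of $n$. Apply Proposition 5 with $c(\ell)=\ell f(\ell)$ on $[1,\rho]$, and let $n\to\infty$. We obtain $J(c)\le\alpha$ for every $\rho$, so the integral converges. ∎

## 8 Conclusions

A partially adaptive sequence can improve on stationary sampling, to first order, only by using knowledge of the error level. The largest possible improvement is governed by $\kappa(\pi)$, and $J(c)$ measures the loss when that knowledge is partial.

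Two questions remain. We do not know whether the $\ln\ln n$ term in Theorem 1 can be replaced by a constant. Also, the non-asymptotic constructions in Theorems 1 and 5 call near-optimal algorithms as subroutines. Our efficient construction loses a constant factor in the worst case and needs Assumption 1.

## A Proof of Proposition 1

**Error Analysis.** Under $g$, the process $e^{\Lambda_t(h,g)}$ is a nonnegative martingale with mean $1$. By Ville's inequality, it ever reaches $n/\delta$ with probability at most $\delta/n$. Sum over $h\ne g$.

**Cost Analysis.** Let $\Delta=x(t)-x(t-1)$. Since $|\Delta|\le1$, we can draw an action $a$ from a distribution that dominates $\Delta$ coordinatewise. For $0\le v\le\varepsilon$ we have $e^{-v}\le1-(1-\varepsilon)v$. Hence
$$\mathbb E\,e^{-u\,d(h,g;a)}\le e^{-u(1-\varepsilon)D_{hg}(\Delta)}.$$
This random action does not increase the potential in expectation, so the greedy action does not increase it. Thus $\Phi_t\le n^2$ for all $t$.

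Put $b=L+\ln n$. Assumption 1, Markov's inequality and the bound on $\Phi_t$ give
$$\mathbb P_h(\Lambda_t(h,g)<b)\le e^{ub-u(1-\varepsilon)D_{hg}(N(t))}\le n^2e^{ub-u(1-\varepsilon)^2D_{hg}(x(t))}.$$
Summing over $g$,
$$\mathbb P_h(T>t)\le n^3\exp\big(ub-u(1-\varepsilon)^2R_h(x(t))\big).$$
Let $m(v)=(1-\varepsilon)^{-2}[L+(4\ln n+v)/u]$. Since $u\le1$,
$$\mathbb P_h\big(T>\lceil\mathrm{CT}_h(x,m(v))\rceil\big)\le e^{-v}\qquad(v\ge0).$$
Integrating the quantiles of $T$ gives $\mathbb E_hT\le1+\mathbb E\,\mathrm{CT}_h(x,m(X))$. Average over the prior. ∎

## B Proofs of Proposition 2 and Lemma 1

**Proof of Proposition 2.** Fix a small $\varepsilon>0$.

First consider a deterministic sequence and an $e^{-M}$-PAC rule. For an integer $t<\mathrm{CT}_h(N,(1-2\varepsilon)M)$, some $g\ne h$ has $D_{hg}(N(t))<(1-2\varepsilon)M$. Let $E$ be the event that the rule outputs $h$ by time $t$. A change of measure gives
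$$\mathbb P_h(T\le t)\le e^{-M}+e^{(1-\varepsilon)M}\mathbb P_g(E)+\mathbb P_h\big(\Lambda_t(h,g)>(1-\varepsilon)M\big).$$
The second term is at most $e^{-\varepsilon M}$. By Assumption 1 with $u=\varepsilon/(2K)$, the third is at most $e^{-\varepsilon^2M/(4K)}$. When $M$ is large in terms of $\varepsilon$ and $K$, the sum is at most $\varepsilon$. The rule then costs at least
$$(1-\varepsilon)F_N((1-2\varepsilon)M).\tag{8}$$

Now allow a seed. Let $G=\{(1-\varepsilon)^{-i}:i\ge0\}\cap[1,\rho]$, and choose any $\delta^{\ell'}$-PAC rule for each $\ell'\in G$. Call the seed *good* if, conditionally on it, each rule is $\delta^{(1-\varepsilon)\ell'}$-PAC. By Markov's inequality, the seed is bad with probability at most $n|G|e^{-\varepsilon L}$. For sufficiently large $B$, this is at most $\varepsilon$, and (8) applies to every good seed.

For $\ell\in[1,\rho]$, let $\ell'$ be the largest grid point not exceeding $\ell$. Put $\theta=(1-2\varepsilon)(1-\varepsilon)^2$. On a good seed, rule $\ell'$ costs at least $(1-\varepsilon)F_N(\theta\ell L)$. By rescaling,
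$$\int F_N(\theta\ell L)\,\nu(d\ell)\ge\theta L\inf_x\int F_x\,d\nu.$$
Average over the seed, take the infimum over the finitely many rules, and use $C_{\delta^\ell}\ge C_{\delta^{\ell'}}$. The claim follows once $(1-\varepsilon)^2\theta\ge1-\eta$. ∎

**Proof of Lemma 1.** For $\delta\le1/4$,
$$(4\delta(1-\delta))^5\le\delta.\tag{9}$$
Indeed, this holds at $\delta=1/4$, and $\delta^4(1-\delta)^5$ increases on $(0,1/4]$.

For part 1, take a $\delta$-PAC rule of finite cost and put $t=\lfloor4\mathbb E_hT\rfloor$. It outputs $h$ by time $t$ with probability at least $1/2$ under $h$, and at most $\delta$ under any $g\ne h$. The divergence between the two joint laws of the seed and the first $t$ outcomes is $D_{hg}(\bar x(t))$. By data processing and (9),
$$D_{hg}(\bar x(t))\ge\tfrac12\ln\frac1{4\delta(1-\delta)}\ge L/10.$$
Thus $\mathrm{CT}_h(\bar x,L/10)\le4\mathbb E_hT$. Rescaling gives $F_{\bar x}(L/10)\ge VL/10$.

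For part 2, interleave $11$ independent copies of a $\delta$-PAC algorithm. Wait for all of them to stop, and return the most frequent answer. The time is at most $11\sum_{i=1}^{11}T_i$. An error requires at least six wrong answers, which has probability at most $2^{10}\delta^6(1-\delta)^5\le\delta^2$ by (9). ∎

## C Arbitrary Outcome Version

We prove Theorem 5 by interleaving near-optimal algorithms.

**Streams.** For each $i\ge3$, take a $2^{-i}$-PAC algorithm with stopping time $T_i$ and cost at most $2\mathrm{OPT}_{2^{-i}}$. This cost is finite by Assumption 2. Give the algorithm its own independent seed and outcomes, and call it *stream $i$*.

For fixed $t$, any $g\ne h$ and any $r>0$, a change of measure gives
$$\mathbb P_h(T_i\le t)\le(1+e^r)2^{-i}+\max\mathbb P_h(\Lambda_t(h,g)>r).$$
The maximum is over the finitely many action prefixes of length $t$. By absolute continuity, it tends to $0$ as $r\to\infty$. Hence $\mathbb E_hT_i\to\infty$ as $i\to\infty$.

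**Groups.** Cut $1,\dots,n$ into consecutive groups, starting a new group at each $j$ with $\pi_j>\Pi_j/2$. For a group $Q=\{a,\dots,b\}$, put $w_Q=\lceil\log_2(8\pi(Q)/\pi_a)\rceil$. We have $\pi(Q)/\pi_a\le2\Pi_b/\Pi_a$ and
$$\log_2\frac{\Pi_b}{\Pi_a}=-\sum_{j=a+1}^b\log_2\Big(1-\frac{\pi_j}{\Pi_j}\Big)\le2\sum_{j=a+1}^b\frac{\pi_j}{\Pi_j}.$$
It follows that $w_Q+1\le12\sum_{j\in Q}\pi_j/\Pi_j$. Hence $W:=\sum_Q(w_Q+1)\le12(\kappa+1)$.

**The Sequence.** Let $e_Q(i)=\sum_{h\in Q}\pi_h\mathbb E_hT_i/\pi(Q)$. Let $i_Q(k)$ be the largest $i$ with $e_Q(i)\le2^k$, when there is one. It is finite and nondecreasing in $k$, and it tends to infinity.

In phase $m=0,1,\dots$, extend stream $i_Q(k)$ to length $2^m$, for every group $Q$ and every integer $k\in[m-w_Q,m]$ where it is defined. Phase $m$ ends by time $W2^{m+1}$. This sequence depends on neither the outcomes nor $\delta$.

**Error Analysis.** Given $\delta$, choose $i_0$ with $\delta/4<2^{-i_0}\le\delta/2$. Stop when any stream $i\ge i_0$ stops, and return its answer. The error is at most $\sum_{i\ge i_0}2^{-i}\le\delta$.

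**Cost Analysis.** Fix a group $Q$ and $h\in Q$, and write $w=w_Q$. Let $k_0\ge0$ be the least integer with $e_Q(i_0)\le2^{k_0}$, so that $2^{k_0}\le2e_Q(i_0)$.

Split $\{k\ge k_0\}$ into maximal intervals on which $i_Q$ is constant, with right endpoints $k_1<k_2<\cdots$. Let $T^{(r)}$ be the stopping time of the stream for the $r$th interval. These streams are distinct, and their indices are at least $i_0$.

Assign phases $k_0,\dots,k_1+w$ to $r=1$. Assign phases $k_{r-1}+w+1,\dots,k_r+w$ to each $r\ge2$. In each phase $m\ge k_0$, the assigned stream is extended to length $2^m$. Let $M$ be the first such phase by whose end the assigned stream has stopped. Our rule stops by time $W2^{M+1}$.

Let $\Sigma_r$ be the sum of $2^m\mathbb P_h(M>m)$ over the phases assigned to $r$. Since $\sum_m2^m\mathbf 1\{T>2^m\}\le2T$, we have $\Sigma_1\le2\mathbb E_hT^{(1)}$. For $r\ge1$,
$$\mathbb E_hT^{(r+1)}\le2^{k_r+1}\pi(Q)/\pi_h\le2^{k_r+w}/4.$$
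Independence of the streams then gives
$$\Sigma_{r+1}\le2\,\mathbb P_h(M>k_r+w)\,\mathbb E_hT^{(r+1)}\le\tfrac12\,2^{k_r+w}\,\mathbb P_h(M>k_r+w)\le\Sigma_r/2.$$
Therefore
$$\mathbb E_h2^M=2^{k_0}+\sum_r\Sigma_r\le2^{k_0}+4\mathbb E_hT^{(1)}.$$
Averaged over $h\in Q$ under the prior, this is at most $5\cdot2^{k_0}\le10e_Q(i_0)$. Summing over groups, the total cost is at most $40W\,\mathrm{OPT}_{2^{-i_0}}$. Since $2^{-i_0}\ge\delta^2$, Lemma 1 bounds this by an absolute constant times $\kappa(\pi)\,\mathrm{OPT}_\delta$. ∎
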